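# Perfectly misleading marginals under the two-state Markov model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large phylogenies are often assembled from analyses of few taxa at a time. Klaere and Liebscher asked how the two-state process assembled from the tripods of a quartet distribution relates to the maximum likelihood optimum.

We show that, under the general two-state Markov model, the two topologies can be chosen independently, even if all proper subsets of taxa are used. For any binary trees $T,T'$ on $n\ge4$ taxa there is a distribution whose proper marginals are exactly those of one Markov process on $T$, and whose unique maximum likelihood tree is $T'$. The determinants of the transition matrices on $T$ can be prescribed in $(0,1)$, but the base frequencies are extreme.

A second construction uses one fixed matrix on all edges. It applies to trees that join up to a small power of $n$ complete binary subtrees in two arbitrary ways. For a small $c>0$, it gives a distribution that agrees exactly with $T$ on all sets of $n^c$ taxa, while every pattern probability is within a factor $1\pm n^{-c}$ of its value on $T'$. This is possible precisely below the Kesten–Stigum bound. If, moreover, the second eigenvalue exceeds $1/2$ and one state is sufficiently rare, then $T'$ beats every other tree by a constant log-likelihood per site.

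## 1. Introduction

A Markov process on a tree leaves its trace in small groups of leaves. Under mild conditions its parameters can be recovered from the marginals on triples of taxa [1, 2]. Observed distributions, however, need not belong to the model, and one then usually takes the tree of maximum likelihood. This work asks what a perfect fit on subsets of taxa implies about that tree.

The question comes from Klaere and Liebscher [3], who solved the two-state model on tripods and extended the solution to quartets. Three of their quartet invariants, $f_1,f_2,f_3$, depend only on the tripod marginals and single out a topology. Many distributions share these marginals, and a fourth invariant $f_0$ vanishes for only one of them. They asked whether this distribution is related to the likelihood optimum for the others. Complete descriptions of the model are now available [4, 5], but they do not locate the optimum for data outside it.

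Conflicts between small and large sets of taxa are known. Huson and Steel [6] and Bandelt and Fischer [7] gave multistate characters that are free of homoplasy on one tree, while their pairwise distances fit another. Closest to our question is Fischer [8]. She found a five-taxon alignment whose best quartets are compatible with a tree other than the best tree, and a six-taxon alignment whose best tree has no optimal nontrivial proper subtree. These examples concern parsimony and transfer to likelihood under symmetric models. She conjectured similar behaviour for richer models. In her examples the small trees are required to be optimal, not to fit exactly.

Our first result gives an exact fit on every proper subset, for every number of taxa and every pair of binary trees. Thus no extension of the tripod approach to larger proper subsets can, in general, say anything about the likelihood topology. In the construction, likelihood returns the Huffman tree of the negative logarithms of the base frequencies, whichever tree the marginals come from.

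These base frequencies tend to zero as the number of taxa grows. Our second result shows that the conflict persists for one fixed stationary and reversible process, on subsets of polynomial size and with a likelihood gap that does not shrink. It uses Mossel's theorem on reconstruction beyond the Kesten–Stigum bound [9]. It also needs a pointwise strengthening, for two states, of the low-degree theorem of Huang and Mossel [10], which we prove.

Section 2 fixes the model. Section 3 studies processes with a rare state, and Section 4 uses them to prescribe the likelihood tree. Section 5 treats a fixed transition matrix, Section 6 explains the relation to low-degree polynomials, and Section 7 lists what remains open. All proofs are collected in Appendix A.

## 2. The Markov model and its likelihood

Let $L$ be a set of $n\ge4$ taxa. Trees on $L$ are unrooted and binary. Deleting an edge gives a *split* $U|V$ of $L$, and we call $U$ and $V$ *sides* of the tree. Two subsets of $L$ *cross* if they meet, neither contains the other, and their union is not $L$. Two sides of one tree never cross. We write $T(I)$ for the subtree of $T$ spanned by $I\subseteq L$.

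A two-state Markov process on $T$ is given by a distribution on $\{0,1\}$ at an interior root and a stochastic matrix $M^e$ for each edge. Let $\mathcal M(T)$ be the compact set of resulting distributions of the leaf states $X=(X_\alpha)_{\alpha\in L}$. Singular matrices and zero entries are allowed.

For a distribution $p$ on $\{0,1\}^L$, maximising the likelihood means minimising
$$\mathrm{KL}(p\|r)=\sum_x p(x)\log\frac{p(x)}{r(x)}$$
over $r\in\bigcup_T\mathcal M(T)$. A tree whose model contains a minimiser is a *maximum likelihood (ML) tree* of $p$.

If $U|V$ is a split of the tree, then $X_U$ and $X_V$ are independent given the state $Z$ at one end of the corresponding edge. Hence the matrix of their joint probabilities has rank at most two. Moreover, for functions $f$ of $X_U$ and $f'$ of $X_V$,
$$\mathrm{Cov}[f,f']=\mathrm{Var}[Z]\,\big(\mathbb E[f|Z=1]-\mathbb E[f|Z=0]\big)\big(\mathbb E[f'|Z=1]-\mathbb E[f'|Z=0]\big).\tag{1}$$

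In all processes constructed below, the covariance $\tau_{\alpha\beta}$ of two taxa is a fixed positive constant times a product of edge factors from $(0,1)$ along their path. On a quartet $\alpha\beta|\gamma\delta$ this gives
$$\tau_{\alpha\beta}\tau_{\gamma\delta}>\tau_{\alpha\gamma}\tau_{\beta\delta}=\tau_{\alpha\delta}\tau_{\beta\gamma},$$
and (1) excludes the other two topologies. So whenever $p$ agrees with such a process on a subset of taxa, the restriction of its tree is the unique ML tree for that subset, with divergence zero.

## 3. General properties of processes with a rare state

### 3.1. Statistics

Fix base frequencies $a_\alpha\in(0,1)$, and let $\pi$ be the product distribution with these means. For $I\subseteq L$ put
$$\tau_I(r)=\mathbb E_r\prod_{\alpha\in I}(X_\alpha-a_\alpha),\qquad v_I=\prod_{\alpha\in I}a_\alpha(1-a_\alpha).$$
When $r$ has means $a_\alpha$, the $\tau_I$ extend the pairwise and three-way covariances of [3].

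Give each edge of $T$ a number $\rho_e\in(0,1)$. Write $\rho_\alpha$ for the number on the pendant edge of $\alpha$, and assume $a_\alpha+\rho_\alpha<1$. For $0<q<\min_\alpha a_\alpha$, let the root have state $1$ with probability $q$, and set
$$M^e_{z1}=q+\rho_e(z-q)\ \text{ on interior edges},\qquad M^\alpha_{z1}=a_\alpha+\rho_\alpha(z-q)\ \text{ on pendant edges}.\tag{2}$$
All parameters are positive, $\det M^e=\rho_e$, and $\mathbb EX_\alpha=a_\alpha$. We denote the leaf distribution by $r^q_{T,\rho}$ and put $w_{T,\rho}(I)=\prod_{e\in T(I)}\rho_e$.

**Lemma 1.** *If $|I|\ge2$, then $\tau_I(r^q_{T,\rho})=q\,w_{T,\rho}(I)+O(q^2)$ as $q\to0$.*

We now alter the one statistic that no proper marginal sees. Choose $s>1$ with $s\rho_\alpha<1$ for all taxa, and define
$$p^q(x)=r^q_{T,\rho}(x)+q(s-1)\,w_{T,\rho}(L)\,(-1)^{n-|x|},\tag{3}$$
where $|x|$ is the number of ones in $x$. The last term disappears on summing over any one taxon, so $p^q$ has the proper marginals of $r^q_{T,\rho}$. Since $p^q=\pi+O(q)$, it is a positive distribution for small $q$.

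It is convenient to index the statistics by the omitted taxa. Let $\mathcal R=\{R\subset L:|R|\le n-2\}$. Then $\tau_{L\setminus R}(p^q)=q\,g(R)+O(q^2)$ for $R\in\mathcal R$, where
$$g(\emptyset)=s\,w_{T,\rho}(L),\qquad g(R)=w_{T,\rho}(L\setminus R)\quad(R\ne\emptyset).$$
Note that $g$ does not depend on the base frequencies.

### 3.2. Tree properties

We call $y\in\mathbb R^{\mathcal R}$ a *limit vector* of a tree $T''$ if there are $q_k\downarrow0$ and $r_k\in\mathcal M(T'')$ with
$$r_k=\pi+O(q_k),\qquad \tau_{L\setminus R}(r_k)/q_k\to y(R)\quad(R\in\mathcal R).$$
We call $y'$ *simple on $T'$* if $y'(R)=t\,w_{T',\rho'}(L\setminus R)$ for some $t>0$ and some $\rho'_e\in(0,1)$ with $a_\alpha+\rho'_\alpha<1$.

As in Chernoff's analysis of likelihood ratios [11], the limit $q\to0$ is a least squares problem. Its objective is
$$F(y)=\sum_{R\in\mathcal R}v_R\,\big(y(R)-g(R)\big)^2 .$$

**Lemma 2.** *Suppose that $T''$ is an ML tree of $p^q$ for arbitrarily small $q$. Then $T''$ has a limit vector $y$ with $F(y)\le F(y')$ for every vector $y'$ that is simple on some tree.*

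The parameters are not identifiable at $\pi$, but we will not need a description of all limit vectors. The following relative of the invariant $f_0$ suffices.

**Lemma 3.** *Let $y$ be a limit vector of $T''$, and let $R\in\mathcal R$ be nonempty and not a side of $T''$. Then $R$ has a partition into nonempty sets $R_1,R_2$ such that*
$$y(R)\,y(\emptyset)=y(R_1)\,y(R_2),$$
*and every side of $T''$ contained in $R$ lies in $R_1$ or in $R_2$.*

## 4. Prescribing the likelihood tree

### 4.1. The base frequencies

Let $T'$ be the desired ML tree. Root it at an interior vertex and draw it in the plane. A *clade* is the set of taxa below an edge. There are $2n-3$ clades, and each is a single taxon or the union of two child clades. Every subset of $L$ is the disjoint union of the maximal clades that it contains.

If $\alpha$ is the $i$-th taxon from the left and lies $d_\alpha$ edges below the root, we set
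$$u_\alpha=2^{2n-d_\alpha}+2^i,\qquad a_\alpha=\varepsilon^{u_\alpha},\tag{4}$$
with $\varepsilon\in(0,1/2)$ still to be chosen. The *weight* of a set $R$ is $\sum_{\alpha\in R}u_\alpha$. For small $\varepsilon$, lighter sets count far more in $F$ than heavier ones.

**Lemma 4.** *Distinct sets have distinct weights. If a nonempty set $R$ is not a clade and is lighter than some clade, then $R$ is crossed by a clade lighter than $R$.*

In particular, Huffman's rule [12] of merging the two lightest groups, applied until three groups remain, builds $T'$.

### 4.2. The optimum

Given positive numbers $y(N)$ for the empty set and the clades, define a number for the edge above each clade by
$$\rho'_\alpha=\frac{y(\emptyset)}{y(\{\alpha\})},\qquad \rho'_C=\frac{y(A)\,y(B)}{y(\emptyset)\,y(C)}\quad\text{if $C$ has children $A,B$}.\tag{5}$$

**Lemma 5.** *There are $\kappa>0$ and $K<\infty$, independent of $\varepsilon$, such that the following holds for $\varepsilon<\kappa$. Suppose that $|y(N)-g(N)|\le\kappa$ for $N=\emptyset$ and for all clades $N$. Then:*

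1. *The numbers $y(N)$ are positive, and the ratios (5) are at most $1-\kappa$.*
2. *They extend to a vector $y'$, simple on $T'$, with $|y'(R)-g(R)|\le K$ for all $R\in\mathcal R$.*
3. *If $R\in\mathcal R$ is no heavier than some clade and has maximal clades $C_1,\dots,C_l$, then*
$$y'(R)=y'(\emptyset)\prod_{i=1}^l\frac{y'(C_i)}{y'(\emptyset)}.\tag{6}$$

So $T'$ can fit the data exactly on its own clades, however different $T$ may be. Going through the clades in order of weight, we find that no other tree does as well.

**Theorem 6.** *Let $T$ and $T'$ be binary trees on the same $n\ge4$ taxa, and let $\rho_e\in(0,1)$ be given for the edges of $T$. Choose the base frequencies (4) with $\varepsilon$ small enough. Then, for all sufficiently small $q$, the distribution $p^q$ is positive and has these properties:*

1. *On every proper subset of taxa it agrees with the process (2) on $T$, which has positive parameters and $\det M^e=\rho_e$.*
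2. *Its unique ML tree is $T'$.*

If the $\rho_e$ are rational, we can take $s,\varepsilon,q$ rational too. Then $p^q$ is the pattern distribution of a finite alignment.

For $n=4$ this answers the question of [3]. Every condition on the tripods is met, yet the process assembled from them need not have the topology of the likelihood optimum.

**Example 1.** Take $T=\alpha\beta|\gamma\delta$ with all $\rho_e=1/2$, and let $s=3/2$. Root $T'=\alpha\gamma|\beta\delta$ so that $\{\alpha,\gamma\}$ is a clade. The perturbation in (3) is $\pm q/64$, and
$$g(\emptyset)=\tfrac3{64},\qquad g(\{\alpha\})=g(\{\gamma\})=\tfrac1{16},\qquad g(\{\alpha,\gamma\})=\tfrac18 .$$
The tree $T'$ reproduces these values with pendant determinants $3/4$ and interior determinant $2/3$. On either of the other trees, Lemma 3 would require $\frac3{64}\cdot\frac18=\frac1{16}\cdot\frac1{16}$. The errors that $T'$ makes occur only at heavier sets.

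## 5. Extension to a fixed transition matrix

From now on we fix $q,\lambda\in(0,1)$, independently of $n$, and put the matrix
$$M_{z1}=q+\lambda(z-q)$$
on every edge. Its second eigenvalue is $\lambda$. The root has the stationary distribution $(1-q,q)$, and $p_T$ denotes the leaf distribution on $T$. The *Kesten–Stigum bound* [13] is $2\lambda^2=1$.

For signed measures on patterns, we write $\nu\equiv_k\nu'$ if their marginals agree on all sets of at most $k$ taxa, including the empty set. Inequalities between measures are meant pattern by pattern.

### 5.1. Imitating another tree

On the complete rooted binary tree of height $h$, let $\mu_h^z$ be the leaf distribution given root state $z$. Put $\Delta_h=\mu^1_h-\mu^0_h$.

**Lemma 7.** *Let $2\lambda^2<1$. There is $c_1\in(0,1]$, depending only on $M$, such that for all large $h$ there is a signed measure $\Lambda_h$ with*
$$\Lambda_h\equiv_{2^{c_1h}}\Delta_h,\qquad|\Lambda_h|\le2^{-c_1h}\min(\mu_h^0,\mu_h^1).$$

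Thus $\mu_h^0+\Lambda_h$ is a probability distribution that nearly equals $\mu_h^0$ on every pattern and has exactly the small marginals of $\mu^1_h$.

Let $S$ be a binary tree with tips $1,\dots,m$. We obtain $S[h]$ by making tip $i$ the root of a complete binary tree of height $h$, the $i$-th *block*. The labelled blocks are the same for every $S$, and there are $n=m2^h$ taxa.

**Theorem 8.**

1. *Let $2\lambda^2<1$. There are $c>0$ and $h_0$, depending only on $M$, with the following property. Let $h\ge h_0$, let $S,S'$ be binary trees on $4\le m\le2^{ch}$ tips, and put $T=S[h]$ and $T'=S'[h]$. Then there is a distribution $p$ with*
$$p\equiv_{n^c}p_T,\qquad|p-p_{T'}|\le n^{-c}\,p_{T'}.\tag{7}$$
2. *Let $2\lambda^2\ge1$, and define $T,T'$ from $S=12|34$ and $S'=13|24$. If $p\equiv_2p_T$ and $|p-p_{T'}|\le\eta\,p_{T'}$, then $\eta\ge\lambda^2(1-\lambda)/(h+1)$. Hence the conclusion of part 1 fails for every $c>0$.*

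### 5.2. The likelihood tree

To draw conclusions about likelihood, we need $p_{T'}$ to be far from the models of all other trees. Let $d_{TV}$ be the total variation distance, $b$ the smallest entry of $M$, and
$$\theta=\inf_h d_{TV}(\mu_h^0,\mu_h^1).$$
We use the following theorem of Mossel [9]: *for every $\lambda\in(1/2,1)$ there is $q_0(\lambda)>0$ such that $\theta>0$ whenever $0<q<q_0(\lambda)$.*

**Lemma 9.** *If $T''\ne T'$ are binary trees and $r\in\mathcal M(T'')$, then $d_{TV}(p_{T'},r)\ge c_2:=(b\lambda\theta)^8/2$.*

**Theorem 10.** *Let $1/2<\lambda<1/\sqrt2$ and $0<q<q_0(\lambda)$, so that $c_2>0$. Let $T,T',p$ be as in Theorem 8(1), with $h$ large in terms of $M$. Then $p$ fits $T$ exactly on every set of at most $n^c$ taxa, but its unique ML tree is $T'$. More precisely,*
$$\mathrm{KL}(p\|p_{T'})\le n^{-2c},\qquad \mathrm{KL}(p\|r)\ge c_2^2\quad\text{for all } r\in\mathcal M(T''),\ T''\ne T'.$$

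**Example 2.** Take $\lambda=2/3$ and a fixed $q<q_0(2/3)$. Let $S$ be a caterpillar and $S'$ a balanced tree. Every statistic of at most $n^c$ taxa has exactly the distribution predicted by the caterpillar of blocks. The full patterns are those of the balanced arrangement, up to a relative error $n^{-c}$.

For these processes the subsets cannot be enlarged to $n-1$ taxa, as they were in Theorem 6.

**Proposition 11.** *Let $M$ be as in Theorem 10, and let $T=S[h]$ with $h$ large in terms of $M$. If $p\equiv_{n-1}p_T$, then $T$ is the unique ML tree of $p$.*

## 6. The connection with low-degree polynomials

Koehler and Mossel [14] asked whether polynomials of low degree in the leaf states can detect the root state below the Kesten–Stigum bound. Huang and Mossel [10] showed that they cannot. For general ergodic chains they proved
$$\mathrm{Var}\big[\mathbb E[f\mid\text{root}]\big]\le e^{-ch}\,\mathrm{Var}[f]$$
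for all $f$ of degree at most $e^{ch}$. A variance bound does not by itself provide a nonnegative distribution with exactly prescribed marginals, which Theorem 8 requires.

For two states on the complete binary tree, Lemma 7 gives a stronger inequality. If $f$ has degree at most $2^{c_1h}$, then
$$\big|\mathbb E[f\mid\text{root}=1]-\mathbb E[f\mid\text{root}=0]\big|=\Big|\sum_xf(x)\Lambda_h(x)\Big|\le2^{-c_1h}\,\mathbb E|f| .$$
Applying this to $f-\mathbb Ef$ recovers their variance bound in this case.

Our proof follows [10] in doubling the degree at each step of an induction. It multiplies signed measures with vanishing marginals, as is usual for dual polynomials [15]. The additional step replaces a sum over $N$ subtrees by a majority vote of auxiliary signs. This gains a factor $\sqrt N$ on every pattern, rather than only in mean square.

## 7. Discussion

Theorem 6 is best possible in the size of the subsets and in the choice of the two trees. Its base frequencies are extremely small, and we give no lower bound on its likelihood gap. Theorem 10 has fixed parameters and a constant gap, but its trees share their blocks and its exponent is not optimised. For those processes, the largest subset size that can mislead lies between $n^c$ and $n-2$, and its order is open. Both theorems use unequal state frequencies, so neither settles the likelihood question for the symmetric model.

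## Appendix A. Proofs

**Proof of Lemma 1.** Let $Y_\alpha$ be the state at the parent of $\alpha$. Conditioning on the interior states gives
$$\tau_I=\prod_{\alpha\in I}\rho_\alpha\cdot\mathbb E\prod_{\alpha\in I}(Y_\alpha-q).$$
Since $|I|\ge2$ and $\mathbb EY_\alpha=q$, the expectation equals $\Pr[Y_\alpha=1\text{ for all }\alpha\in I]+O(q^2)$.

The interior process is stationary and reversible, so we may root it at one of these parents. The subtree spanned by the parents is entirely in state $1$ with probability $q\prod_e(\rho_e+O(q))$, where $e$ runs over its edges. Any other assignment to this subtree with all the parents in state $1$ contains a transition $0\to1$, and so has probability $O(q^2)$. ∎

**Proof of Lemma 2.** The functions $v_I^{-1/2}\prod_{\alpha\in I}(x_\alpha-a_\alpha)$ form an orthonormal basis of $L^2(\pi)$. For distributions $p,r$ of the form $\pi+O(q)$, Taylor's formula and Parseval's identity therefore give
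$$2\,\mathrm{KL}(p\|r)=\sum_x\frac{(p(x)-r(x))^2}{\pi(x)}+O(q^3)=\sum_{I\neq\emptyset}\frac{(\tau_I(p)-\tau_I(r))^2}{v_I}+O(q^3).\tag{A.1}$$

Let $q_k\downarrow0$, and let $r_k\in\mathcal M(T'')$ be a global minimiser for $p^{q_k}$. As $\pi$ belongs to every model,
$$\mathrm{KL}(p^{q_k}\|r_k)\le\mathrm{KL}(p^{q_k}\|\pi)=O(q_k^2).$$
Pinsker's inequality yields $r_k=\pi+O(q_k)$. Since $\tau_I(\pi)=0$ for $I\ne\emptyset$, a subsequence defines a limit vector $y$. Dropping the terms with $|I|=1$ from (A.1), we obtain along this subsequence
$$\liminf_k\ 2v_L\,q_k^{-2}\,\mathrm{KL}(p^{q_k}\|r_k)\ge F(y).$$

Now let $y'$ be simple, with data $T',\rho',t$. Both $p^q$ and $r^{tq}_{T',\rho'}$ have means $a_\alpha$. By Lemma 1 and (A.1),
$$2v_L\,q^{-2}\,\mathrm{KL}(p^q\|r^{tq}_{T',\rho'})\to F(y').$$
The optimality of $r_k$ gives $F(y)\le F(y')$. ∎

**Proof of Lemma 3.** The taxa of $R$ lie in branches attached to the subtree $T''(L\setminus R)$. Since $T''$ is binary and $|L\setminus R|\ge2$, at most one branch is attached at any vertex. There are at least two branches, because $R$ is not a side. An edge between two attachment vertices gives a split $U|V$ in which both sides meet both $R$ and $L\setminus R$. Put $R_1=R\cap U$ and $R_2=R\cap V$. A side contained in $R$ and meeting both $R_1$ and $R_2$ would cross $U$, so there is no such side.

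For nonempty $I\subseteq U$ and $J\subseteq V$, let $\Gamma(I,J)=\tau_{I\cup J}-\tau_I\tau_J$, evaluated at $r_k$. This is a covariance across the split, so (1) gives
$$\Gamma(U\setminus R,V\setminus R)\,\Gamma(U,V)=\Gamma(U\setminus R,V)\,\Gamma(U,V\setminus R).$$
Since $\tau_I\tau_J=O(q_k^2)$, we have $\Gamma(I,J)/q_k\to y(L\setminus(I\cup J))$. Dividing the identity by $q_k^2$ and passing to the limit proves the claim. ∎

**Proof of Lemma 4.** Call $d(R)=\sum_{\alpha\in R}2^{-d_\alpha}$ the *mass* of $R$. A clade whose top vertex has depth $l$ has mass $2^{-l}$. Hence clades have mass at most $1/2$, and $d(L)=3/2$.

As $d_\alpha\le n-2$, the first term in (4) is a multiple of $2^{n+2}$, which exceeds the sum of all the second terms. Sets are therefore ordered by mass first. For equal masses, the heavier set is the one containing the rightmost taxon of the symmetric difference. This proves the first claim.

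Let $R$ be as in the second claim. Then $d(R)\le1/2$, and $R$ has at least two maximal clades. Let $A$ be the lightest of them. We have $2d(A)\le d(R)\le 1/2$, so $A$ is a child of a clade $P$, with $d(P)=2d(A)$. We show that $P$ is lighter than $R$.

This is clear if $2d(A)<d(R)$. Otherwise $R=A\cup B$, where the clade $B$ has the same depth as $A$ and lies to its right. Since $R$ is not a clade, $B$ is not the sibling of $A$. So $B$ lies to the right of all of $P$, and again $P$ is lighter.

Now $P$ meets $R$, and $P\not\subseteq R$ by the maximality of $A$. Also $R\not\subseteq P$, because $P$ is lighter. Finally, $d(P\cup R)\le1<d(L)$. Thus $P$ crosses $R$. ∎

**Proof of Lemma 5.** For $R\in\mathcal R$, the subtree spanned by $L\setminus R$ omits exactly those edges that have a side contained in $R$. Let $E_R$ be this set of edges in $T$.

First take $y=g$. Then $\rho'_\alpha=s\rho_\alpha<1$. If $C$ has children $A,B$, then $E_A$ and $E_B$ are disjoint subsets of $E_C$, and so
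$$\rho'_C=\frac1s\prod_{e\in E_C\setminus(E_A\cup E_B)}\rho_e\le\frac1s<1 .$$
Part 1 follows by continuity. The constant $\kappa$ is independent of $\varepsilon$ because $g$ is.

For general $y$ as in the lemma, put
$$y'(R)=y(\emptyset)\,\frac{w_{T',\rho'}(L\setminus R)}{w_{T',\rho'}(L)} .$$
Since $a_\alpha\le\varepsilon<\kappa$, this vector is simple. It depends continuously on the numbers $y(N)$, which range over a compact set independent of $\varepsilon$. This gives the bound $K$.

A set $R$ no heavier than some clade has mass at most $1/2$. It contains no complement of a clade, as such complements have mass at least $1$. Hence
$$y'(R)=y(\emptyset)\prod_{\text{clades }C\subseteq R}\frac1{\rho'_C}.$$
This proves (6). Together with (5), it also gives $y'(N)=y(N)$ for all clades, by induction on their size. ∎

**Proof of Theorem 6.** Choose $\varepsilon<\min(\kappa,1/2)$ with $4^nK^2\varepsilon\le\kappa^2$. The process (2) is well defined, since $\rho_\alpha<s\rho_\alpha\le1-\kappa$. Positivity and part 1 were shown after (3).

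There are finitely many trees. So it suffices to show that any tree $T''$ that is an ML tree for arbitrarily small $q$ equals $T'$. Let $y$ be the limit vector of $T''$ given by Lemma 2. List the empty set and the clades by increasing weight as $N_0=\emptyset,N_1,\dots,N_{2n-3}$. We prove by induction on $j$ that
$$|y(N_j)-g(N_j)|\le\kappa,\qquad\text{and, if } j\ge1,\ N_j\text{ is a side of }T''.$$
Assume this for all indices below $j$. Lemma 5 gives a simple vector $y'$ with
$$y'(N_i)=y(N_i)\quad(i<j),\qquad y'(N_i)=g(N_i)\quad(i\ge j).$$

*Step 1: $y(R)=y'(R)$ for every $R\in\mathcal R$ lighter than $N_j$.* For $j=0$ there is no such set. For $j\ge1$ we use induction on $|R|$. The claim holds by definition if $R$ is empty or a clade.

Otherwise, Lemma 4 gives a lighter clade that crosses $R$. That clade is a side of $T''$, so $R$ is not. Take the partition $R=R_1\cup R_2$ of Lemma 3. The maximal clades of $R$ are lighter than $N_j$ and hence are sides of $T''$. Each therefore lies in $R_1$ or $R_2$, and they are exactly the maximal clades of these two sets. By (6),
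$$y(R)=\frac{y(R_1)y(R_2)}{y(\emptyset)}=\frac{y'(R_1)y'(R_2)}{y'(\emptyset)}=y'(R).$$

*Step 2: the estimate at $N_j$.* If $R$ is heavier than $N_j$, then $v_R\le2^n\varepsilon\,v_{N_j}$, because the weights are integers and $1-a_\alpha\ge1/2$. In the inequality $F(y)\le F(y')$, the terms of the lighter sets cancel by Step 1. Hence
$$v_{N_j}\big(y(N_j)-g(N_j)\big)^2\le K^2\sum_{R\text{ heavier than }N_j}v_R\le4^nK^2\varepsilon\,v_{N_j}\le\kappa^2v_{N_j}.$$

*Step 3: $N_j$ is a side of $T''$ if $j\ge1$.* This is clear for a single taxon. Otherwise the children $A,B$ of $N_j$ are sides of $T''$. If $N_j$ were not a side, the partition in Lemma 3 would have to be $\{A,B\}$, giving
$$\frac{y(A)\,y(B)}{y(\emptyset)\,y(N_j)}=1.$$
All four values are within $\kappa$ of those of $g$, so this contradicts Lemma 5(1).

This completes the induction. Every split of $T'$ is a split of $T''$, and thus $T''=T'$. ∎

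**Proof of Lemma 7.** The marginal of a product is the product of the marginals. For signed measures on disjoint sets of taxa this gives two rules:

* (a) If $\nu\equiv_k0$, then $\nu\otimes\nu'\equiv_k0$ for every $\nu'$.
* (b) If $\nu\equiv_k0$ and $\nu'\equiv_k0$ for an integer $k$, then $\nu\otimes\nu'\equiv_{2k+1}0$.

For (b), note that a set of at most $2k+1$ taxa has at most $k$ members in one of the two factors.

Put $\mu_h=(1-q)\mu_h^0+q\mu_h^1$, so that $\mu_h^z=\mu_h+(z-q)\Delta_h$. Let $B=b^{-2}$ and $h\ge1$. Conditioning on the two children of the root shows that $\mu_h^z\le B\mu_h^{z'}$ for all $z,z'$. Hence
$$\mu_h\le B\mu_h^z,\qquad|\Delta_h|\le B\mu_h .$$
On signed measures for the tree of height $h$, define the seminorm
$$\|\nu\|_k=\min\{\eta\ge0:\ \text{there is }\nu'\equiv_k\nu\text{ with }|\nu'|\le\eta\mu_h\}.$$
Set $e_j(h)=\|\Delta_h\|_{2^j-1}$. Then $0=e_0(h)\le e_1(h)\le\dots\le B$.

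Since $2\lambda^2<1$, we can fix $\ell$ with $2\sqrt3\,B\,(2\lambda^2)^{\ell/2}\le1/4$. We claim that there is $C\ge1$, depending only on $M$ and $\ell$, such that
$$e_j(h+\ell)\le\tfrac14\,e_j(h)+C\,e_{j-1}(h)\qquad(h,j\ge1).\tag{A.2}$$

Write $k=2^{j-1}-1$, $\eta=e_j(h)$ and $\eta'=e_{j-1}(h)$, and omit the subscript $h$. Choose $\Lambda\equiv_k\Delta$ with $|\Lambda|\le\eta'\mu$, and $\Lambda^*\equiv_{2k+1}\Delta$ with $|\Lambda^*|\le\eta\mu$. The difference $W=\Lambda^*-\Lambda$ satisfies
$$W\equiv_k0,\qquad\Delta\equiv_{2k+1}W+\Lambda,\qquad|W|\le2\eta\mu\le2B\eta\,\mu^z.\tag{A.3}$$

The tree of height $h+\ell$ has $N=2^\ell$ subtrees of height $h$. Let $Z_1,\dots,Z_N$ be their root states in the stationary process, and let $Z_0$ be the state at the top. Then
$$\mu_{h+\ell}=\mathbb E\bigotimes_i\mu^{Z_i}\ge B^{-N}\mu^{\otimes N}.$$
Call a signed measure on this tree *negligible* if its seminorm $\|\cdot\|_{2k+1}$ is at most $\eta'$ times a constant depending only on $M$ and $\ell$.

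*Step 1: negligible products.* Consider a product of $N$ factors, each equal to $\mu,\Delta,W$ or $\Lambda$. Every factor is bounded in absolute value by $2B\mu$, so the product is negligible if some factor is $\Lambda$.

It is also negligible if at least two factors belong to $\{\Delta,W\}$. Indeed, by (a) and (A.3) we may replace each $\Delta$ by $W+\Lambda$ and expand. Each resulting term has a factor $\Lambda$ or two factors $W$. In the second case it is $\equiv_{2k+1}0$ by (b) and (a).

*Step 2: the linear part.* Let $[W]_i$ be the product with $W$ in position $i$ and $\mu$ elsewhere. Expand
$$\Delta_{h+\ell}=\mathbb E\Big[\bigotimes_i\big(\mu+(Z_i-q)\Delta\big)\,\Big|\,Z_0=1\Big]-\mathbb E\Big[\bigotimes_i\big(\mu+(Z_i-q)\Delta\big)\,\Big|\,Z_0=0\Big].$$
The term without $\Delta$ cancels. Each term with one $\Delta$ has coefficient $\lambda^\ell$, and all coefficients are at most $2$ in absolute value. By Step 1 and (A.3),
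$$\Delta_{h+\ell}-\lambda^\ell\sum_i[W]_i\quad\text{is negligible}.\tag{A.4}$$
If $\eta=0$, then $W=0$ and (A.2) follows. So assume $\eta>0$.

*Step 3: the majority vote.* Let $\sigma_1,\dots,\sigma_N$ be independent uniform signs, independent of the $Z_i$, and let $\Sigma$ be their sum. With $\operatorname{sgn}0=0$, define
$$\nu=\mathbb E\Big[\operatorname{sgn}(\Sigma)\bigotimes_i\Big(\mu^{Z_i}+\frac{\sigma_iW}{2B\eta}\Big)\Big].$$
All factors of the tensor product are nonnegative by (A.3). Replacing the sign by $1$ therefore gives
$$|\nu|\le\mu_{h+\ell}.$$

Now expand $\nu$ in $W$. The term without $W$ vanishes, as $\mathbb E\operatorname{sgn}(\Sigma)=0$. Terms with at least two factors $W$ are $\equiv_{2k+1}0$, whatever their coefficients. For the remaining terms put
$$\varphi=\mathbb E[\sigma_i\operatorname{sgn}\Sigma]=\frac{\mathbb E|\Sigma|}{N}\ge\frac{(\mathbb E\Sigma^2)^{3/2}}{N\,(\mathbb E\Sigma^4)^{1/2}}\ge\frac1{\sqrt{3N}},$$
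where we used Hölder's inequality. We obtain
$$\frac{2B\eta}{\varphi}\,\nu\ \equiv_{2k+1}\ \sum_i\mathbb E\big[\mu^{Z_1}\otimes\dots\otimes\mu^{Z_{i-1}}\otimes W\otimes\mu^{Z_{i+1}}\otimes\dots\otimes\mu^{Z_N}\big].$$
Insert $\mu^{z}=\mu+(z-q)\Delta$ on the right. By Step 1, the result differs from $\sum_i[W]_i$ by a negligible measure. With (A.4) this yields
$$e_j(h+\ell)\le\lambda^\ell\,\frac{2B\eta}{\varphi}+C\eta'\le2\sqrt3\,B\,(2\lambda^2)^{\ell/2}\,\eta+C\eta',$$
which proves (A.2).

*Step 4: solving the recursion.* For $1\le h'\le\ell$ and all $j\ge0$, induction on $t\ge0$ gives
$$e_j(h'+t\ell)\le B\,2^{-t}(4C)^j .$$
Given $h=h'+t\ell$, take $j=\lfloor t/(2\log_2 4C)\rfloor$. Then there is $\Lambda_h\equiv_{2^j-1}\Delta_h$ with
$$|\Lambda_h|\le B\,2^{-t/2}\mu_h\le B^2\,2^{-t/2}\min(\mu_h^0,\mu_h^1).$$
Both $t$ and $j$ grow linearly in $h$, so the lemma holds for a sufficiently small $c_1$. ∎

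**Proof of Theorem 8.** *Part 1.* Let $(Z_i)$ and $(Z'_i)$ be the tip states of independent processes on $S$ and $S'$. Define
$$p=\mathbb E\bigotimes_{i=1}^m\Big(\mu_h^{Z'_i}+(Z_i-Z'_i)\Lambda_h\Big).$$
Put $c=c_1/4$ and $k=2^{4ch}$. By Lemma 7, the $i$-th factor is a probability distribution, it is $\equiv_k\mu_h^{Z_i}$, and it lies between $(1-1/k)\mu_h^{Z'_i}$ and $(1+1/k)\mu_h^{Z'_i}$. Hence
$$p\equiv_kp_T,\qquad(1-1/k)^m\,p_{T'}\le p\le(1+1/k)^m\,p_{T'}.$$
From $m\le2^{ch}$ we get $n\le2^{2h}$, and so $n^c\le2^{2ch}\le k$. For large $h$ the relative error is at most
$$2m/k\le2\cdot2^{-3ch}\le2^{-2ch}\le n^{-c}.$$

*Part 2.* Let $G_i=(2\lambda)^{-h}\sum_\alpha(X_\alpha-q)$, where $\alpha$ runs over block $i$. Given state $z$ at the root of the block, $G_i$ has mean $z-q$. Tips $1$ and $2$ have distance two in $S$ and three in $S'$. Since $p\equiv_2p_T$,
$$\mathbb E_p[G_1G_2]-\mathbb E_{p_{T'}}[G_1G_2]=q(1-q)(\lambda^2-\lambda^3).$$
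The left side is at most $\eta\,\mathbb E_{p_{T'}}|G_1G_2|\le\eta\,\mathbb E_{p_{T'}}G_1^2$. Summing the covariances within a block gives
$$\mathbb E_{p_{T'}}G_1^2=q(1-q)(2\lambda^2)^{-h}\Big(1+\sum_{l=1}^h2^{l-1}\lambda^{2l}\Big)\le q(1-q)(h+1).$$
The bound on $\eta$ follows. ∎

**Proof of Lemma 9.** A *branch* of $T'$ is a component left after deleting an edge, rooted at the end of that edge. We can extend a branch below its leaves to a complete binary tree. The new leaf states are a random function of the old ones, so the two conditional leaf distributions of the branch have distance at least $\theta$. Thus each branch has a *decoder*: a $\{0,1\}$-valued function of its leaves whose means under the two root states differ by at least $\theta$.

Let $U|V$ be a split of $T''$ that is not a split of $T'$. Then $T'(U)$ and $T'(V)$ share a vertex. Every shared vertex is interior, and each of the two subtrees uses at least two of its three edges. Their intersection is therefore a tree with at least one edge. Let $\zeta,\psi$ be two of its end vertices.

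At each of $\zeta$ and $\psi$, exactly one edge is shared. Of the other two edges, one leads to a branch with all taxa in $U$, and the other to a branch with all taxa in $V$. The four branches are disjoint. Let $\xi_1,\xi_2$ be the decoders of those at $\zeta$, and $\xi_3,\xi_4$ of those at $\psi$, with $\xi_1,\xi_3$ depending on $X_U$.

Under $p_{T'}$, the decoders are independent given the states at $\zeta$ and $\psi$. The transition matrix $A_i$ from the adjacent one of these vertices to $\xi_i$ satisfies $|\det A_i|\ge\lambda\theta$. The joint probabilities of $(\xi_1,\xi_3)$ and $(\xi_2,\xi_4)$ form the $4\times4$ matrix
$$(A_1\otimes A_3)^{\mathsf T}\,\Pi\,(A_2\otimes A_4),$$
where the diagonal matrix $\Pi$ holds the joint distribution of the states at $\zeta$ and $\psi$. Its diagonal entries are at least $b^2$, so the determinant of the product has absolute value at least $(b\lambda\theta)^8$.

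Under $r$, the corresponding matrix has rank at most two and determinant zero. A nonnegative matrix with entry sum one has cofactors of absolute value at most one. Integrating along the segment between the two matrices, we see that their determinants differ by at most their entrywise $\ell^1$ distance. This is at most $2d_{TV}(p_{T'},r)$. ∎

**Proof of Theorem 10.** By (7),
$$\mathrm{KL}(p\|p_{T'})\le\sum_x\frac{(p(x)-p_{T'}(x))^2}{p_{T'}(x)}\le n^{-2c},\qquad d_{TV}(p,p_{T'})\le n^{-c}.$$
For $r\in\mathcal M(T'')$ with $T''\ne T'$, Lemma 9 and Pinsker's inequality give, for large $h$,
$$\mathrm{KL}(p\|r)\ge2(c_2-n^{-c})^2\ge c_2^2>n^{-2c}.\qquad∎$$

**Proof of Proposition 11.** The difference $p-p_T$ changes sign whenever one state is flipped. Hence it equals $t(-1)^{|x|}$ for some $t$.

Since $\lambda>1/2$, we have $M_{01}<1/2<M_{11}$, and so $\omega=\max_zM_{z0}M_{z1}<1/4$. The taxa of $T$ form $n/2$ cherries. Under $p_T$, a pattern with different states in at least $n/2-1$ cherries has probability at most $\omega^{n/2-1}$. Such patterns occur with both parities. As $p\ge0$, it follows that $|t|\le\omega^{n/2-1}$. Thus $d_{TV}(p,p_T)=2^{n-1}|t|$ is exponentially small in $n$.

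Write $\mathrm{KL}(p\|p_T)$ as the sum of the terms $p\log(p/p_T)-p+p_T$. Such a term is at most $p_T-p$ where $p\le p_T$, and at most $(p-p_T)\log(p/p_T)$ elsewhere. Since $p_T\ge b^n$,
$$\mathrm{KL}(p\|p_T)\le\big(1+n\log(1/b)\big)\,d_{TV}(p,p_T)\to0 .$$
By Lemma 9 and Pinsker's inequality, the divergence from the model of any other tree is at least $c_2^2$ for large $h$. ∎
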